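# THE EXACT UNIFORM ERROR OF KERNEL DENSITY ESTIMATES AND THE OPTIMAL ORACLE CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang proved that a kernel density estimate with a suitable bandwidth has uniform error $O((\log n/n)^{\lambda/(1+2\lambda)})$ a.s. when the kernel is λ-good and the density satisfies the λ-condition (see section 1). Under these two assumptions we find an explicit nonrandom quantity to which the uniform error is a.s. equivalent, simultaneously for all bandwidths $h\ge n^{-1+\delta}$. We then construct an estimate, not using λ, whose error is asymptotically at most twice that of the best bandwidth chosen with knowledge of the density and the sample. Whatever the λ-good kernel, no estimate has a smaller factor for all densities satisfying a condition of this type. With a single data-driven bandwidth the factor 3 is attainable, and for some heavy-tailed kernels it cannot be lowered.

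## §1. Introduction

Let $X_1,X_2,\dots$ be independent real observations with density $f$. For a kernel $K$ and $h>0$ put $k_h(t)=h^{-1}K(t/h)$ and

$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nk_h(x-X_i),\qquad b_h=k_h*f-f .$$

We write $\|\cdot\|$ for the supremum norm on the line, and study

$$e_n(h)=\|\hat f_{n,h}-f\|,\qquad e_n^*=e_n^*(K)=\inf_{h>0}e_n(h).$$

We use two definitions of Yang [16]. Let $0<\lambda\le2$. The density $f$ satisfies the *λ-condition* if, for some $R$,

$$\Big|\int_{x-a}^{x+a}f(t)\,dt-2af(x)\Big|\le Ra^{1+\lambda}\quad\text{for all }x\text{ and all }a>0 .$$

The kernel $K$ is *λ-good* if it is a bounded symmetric probability density, nonincreasing on $[0,\infty)$, with $\int|t|^\lambda K(t)dt<\infty$. Both properties persist when λ is lowered. Yang's main theorem says that under these assumptions

$$e_n(h_n)=O\big((\log n/n)^{\lambda/(1+2\lambda)}\big)\ \text{ a.s.}\quad\text{if}\quad h_n\sim c(\log n/n)^{1/(1+2\lambda)},\ c>0. \tag{1}$$

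The centred part $\hat f_{n,h}-E\hat f_{n,h}$ is now well understood. Stute [15] and Giné and Guillou [6] found its exact size. Einmahl and Mason [5] and Varron and Van Keilegom [17] obtained results uniform in the bandwidth. In (1), however, the bias has the same order as the centred part and may oscillate on the scale $h_n$, so these results give only bounds for $e_n(h_n)$. Exact constants for the worst case over Hölder balls were found by Korostelev and Nussbaum [10] and, for adaptive estimation in white noise, by Bertin [1]. They do not describe the error at an individual density.

The bandwidth in (1) depends on λ. Data-driven estimates for the uniform norm were given by Giné and Nickl [7], Lepski [11] and Maillard [12]. Their benchmark is a minimax rate, or an approximation error plus a majorant of the random error. Comparisons with the actual error of the best bandwidth are known for other losses: Stone [14] obtained the factor 1 in $L^2$, and Devroye and Lugosi [4] the factor 3 in $L^1$. For a finite list of fixed distributions in total variation, Bousquet, Kane and Moran [2] showed that the optimal factor is 2, or 3 if a member of the list must be returned. To our knowledge the optimal factors for kernel estimates in the uniform norm have not been determined before.

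Let $\mathscr A_h$ be the family of nonempty sets $A\subset\mathbb R$ which have at most $1+1/h$ points, any two at distance at least $h$. Define

$$r_n(h)=\sup_{A\in\mathscr A_h}\frac1{|A|}\sum_{x\in A}\left\{|b_h(x)|+\|K\|_2\sqrt{\frac{2f(x)\log|A|}{nh}}\right\},\qquad r_n^*=\inf_{h>0}r_n(h). \tag{2}$$

The following three theorems are proved in sections 2, 3 and 4.

**Theorem 1.** *Let $K$ be λ-good and let $f$ satisfy the λ-condition. Then, with probability one, for every $\delta>0$,*

$$\sup_{h\ge n^{-1+\delta}}\Big|\frac{e_n(h)}{r_n(h)}-1\Big|\to0,\qquad\text{and}\qquad\frac{e_n^*}{r_n^*}\to1 .$$

Thus the amount of noise added to a given value of the bias depends on the number of separated places at which that value occurs. In particular we obtain the exact constant in (1).

**Corollary 1.** *Under the assumptions of (1), let $\psi_n=(\log n/n)^{\lambda/(1+2\lambda)}$. Then $e_n(h_n)-r_n(h_n)=o(\psi_n)$ a.s. Hence $\limsup e_n(h_n)/\psi_n$ is a.s. equal to the number $\limsup r_n(h_n)/\psi_n$, which is at most*

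$$\tfrac12(1+\lambda)Rc^\lambda\int|t|^\lambda K(t)dt+\|K\|_2\sqrt{\frac{2\|f\|}{(1+2\lambda)c}} .$$

The last bound follows from (2) and (5) below.

**Theorem 2.** *Let $K_0$ be $\lambda_0$-good for some $\lambda_0$. There are estimates $\tilde f_n$ and bandwidths $H_n$, computed from $K_0$ and $X_1,\dots,X_n$ alone, with the following properties for every $f$ which satisfies the λ-condition for some λ.*

(i) *For $K=K_0$, and also for each 2-good kernel $K$,*

$$\limsup_{n\to\infty}\frac{\|\tilde f_n-f\|}{e_n^*(K)}\le2\quad\text{a.s.} \tag{3}$$

(ii) *For the kernel $K_0$,*

$$\limsup_{n\to\infty}\frac{e_n(H_n)}{e_n^*}\le3\quad\text{a.s.} \tag{4}$$

In particular both estimates have the rate (1) for every λ for which $K_0$ and $f$ meet Yang's assumptions.

**Theorem 3.** (i) *Let $K$ be any λ-good kernel and $T_n$ any sequence of estimates. There is a density $f$, satisfying the μ-condition for every $0<\mu<\lambda$, such that $\limsup\|T_n-f\|/e_n^*\ge2$ a.s.*

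(ii) *For each $\lambda<2$ there is a λ-good kernel with the following property. For every sequence of data-driven bandwidths $H_n$ there is a density $f$, satisfying the μ-condition for every $0<\mu<\lambda$, such that $\limsup e_n(H_n)/e_n^*\ge3$ a.s.*

So the constant in (3) is optimal for each kernel, and Stone's factor 1 is unattainable in the uniform norm. The constant in (4) is the smallest one valid for all these kernels. We do not claim that it is optimal for each of them.

## §2. The Proof of Theorem 1

Put $M=\|f\|$, $\ell=\log n$, $\varepsilon=1/\log\ell$ and $s_h=\sqrt{\ell/(nh)}$. The letters $C,c$ denote positive constants, and θ denotes a nonrandom positive quantity bounded by $C\ell^{-c}$. All three may change from line to line. Powers of $1/\varepsilon$ can be absorbed in θ, and $n^\varepsilon$ grows faster than any power of $\ell$. Throughout, $n$ is large.

The λ-condition with $a=1$ gives $M<\infty$. It also gives $|f(x)-f(y)|\le Ra^\lambda+M|x-y|/a$ for all $a>0$. Hence the modulus of continuity of $f$ satisfies $\omega(t)\le Ct^c$.

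Let $U_t$ be the uniform density on $[-t,t]$. As in [16], we decompose the kernel into uniform ones: $K=\int U_t\,d\pi(t)$ a.e., where π is a probability measure and $\int t^\lambda d\pi=(1+\lambda)\int|t|^\lambda K$. If κ is the Fourier transform of $K$ and $S(u)=1-\sin u/u$, then

$$1-\kappa(\xi)=\int S(t\xi)\,d\pi(t)\ge c\min(1,\xi^2).$$

We have

$$c\min(1,h^2)\le\|b_h\|\le\tfrac12(1+\lambda)Rh^\lambda\int|t|^\lambda K(t)dt. \tag{5}$$

The upper bound follows by integrating the λ-condition against π. For the lower bound, integrate $b_h$ against a fixed nonzero Schwartz function whose Fourier transform is even, nonnegative, and supported where the characteristic function of $X_1$ has real part at least $1/2$.

**Lemma 1.** *Let φ have supremum norm and total variation at most $U$. Let $\mathscr G$ be a set of functions $y\mapsto a\varphi(x-by)+a'\varphi(x'-b'y)$, with $|a|,|a'|\le1$ and $b,b'>0$, such that $Eg(X_1)^2\le v$ for all $g\in\mathscr G$. For each $j\le n$, with probability at least $1-n^{-3}$,*

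$$\sup_{g\in\mathscr G}\Big|\sum_{i\le j}\{g(X_i)-Eg(X_i)\}\Big|\le C(\sqrt{jv\ell}+U\ell),$$

*where $C$ is absolute.*

*Proof.* This is known. The class has polynomial uniform covering numbers with absolute constants [13, Lemma 22]. Apply the moment bound for such classes and Talagrand's inequality [7, (18) and (15)], with the variance bound $\max(v,U^2/n)$. ∎

**Lemma 2.** *Let Π be a Poisson process with finite intensity ν. Let $|u|\le\beta$, $\int u^2d\nu=1$ and $Y=\int u\,d(\Pi-\nu)$. If $y\ge0$ and $\beta(y+3)^3$ is less than a small absolute constant, then $P(Y>y)\ge\exp\{-(y+6)^2/2\}$.*

*Proof.* We use Cramér's change of measure. For $t=y+3$ we have $\log Ee^{tY}=t^2/2+O(\beta t^3)$. Under the law tilted by $e^{tY}$, the variable $Y$ has mean $t+O(\beta t^2)$ and variance $1+O(\beta t)$. So $|Y-t|<3$ has tilted probability at least $1/2$. Therefore $P(Y>y)\ge\frac12\exp\{t^2/2-1-t(t+3)\}\ge\exp\{-(t+3)^2/2\}$. ∎

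For a bounded continuous function $b$ and $\sigma\ge0$ let

$$\Phi_h(b,\sigma)=\sup_{A\in\mathscr A_h}\frac1{|A|}\sum_{x\in A}\Big\{|b(x)|+\sigma\sqrt{2f(x)\log|A|/n}\Big\},$$

so that $r_n(h)=\Phi_h(b_h,\|k_h\|_2)$. Put $L_h=\sqrt{2\log(1+1/h)/n}$.

**Lemma 3.** (a) $|\Phi_h(b,\sigma)-\Phi_h(b',\sigma')|\le\|b-b'\|+|\sigma-\sigma'|\sqrt ML_h$.

(b) *With $o(1)\to0$ as $h\to0$, depending only on $f$,*

$$\max\{\|b\|,(1-o(1))\sigma\sqrt ML_h\}\le\Phi_h(b,\sigma)\le\|b\|+\sigma\sqrt ML_h .$$

(c) *If $h\le h'\le2h$, then $0\le\Phi_h(b,\sigma)-\Phi_{h'}(b,\sigma)\le C\sigma/\sqrt n$.*

(d) *For every probability density $k$,*

$$\Phi_h(k*b,\sigma)\le\Phi_h(b,\sigma)+\sigma L_h\int k(t)\sqrt{\omega(|t|)}\,dt .$$

*Proof.* Part (a) and the upper bound in (b) are immediate. For the lower bounds, take for $A$ a single point, or a progression of step $h$ filling a short fixed interval on which $f$ is close to $M$.

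For (c), note that $\mathscr A_{2h}\subset\mathscr A_{h'}\subset\mathscr A_h$. Taking alternate points splits any $A\in\mathscr A_h$ with $|A|\ge2$ into two members of $\mathscr A_{2h}$, each of size at least $|A|/3$.

For (d), use $|k*b(x)|\le\int k(t)|b(x-t)|dt$, the inequality $\sqrt{f(x)}\le\sqrt{f(x-t)}+\sqrt{\omega(|t|)}$, and the fact that $A-t\in\mathscr A_h$. ∎

Call φ *$h$-regular* if its total variation is at most $1/(\varepsilon h)$ and $|\varphi(t)|\le1/(\varepsilon(h+|t|))$. A symmetric unimodal density bounded by $L/h$, $L\ge1$, has variation at most $2L/h$ and is at most $2L/(h+|t|)$. In particular $k_h$ is $h$-regular.

**Lemma 4.** *Let $n$ be even and $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$. Let $b$ be bounded and continuous and let $\varphi,\psi$ be $h$-regular, all nonrandom. Put $\varphi_i=\varphi+(-1)^i\psi$, $\sigma^2=\|\varphi\|_2^2+\|\psi\|_2^2$ and*

$$Z(x)=\frac1n\sum_{i=1}^n\{\varphi_i(x-X_i)-E\varphi_i(x-X_i)\}.$$

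*With probability at least $1-\exp(-\ell^{1/3})$,*

$$\big|\,\|b+Z\|-\Phi_h(b,\sigma)\big|\le\theta s_h, \tag{6}$$

$$\|Z\|\le Cs_h/\varepsilon,\qquad\sup_{|x-x'|\le h/\ell}|Z(x)-Z(x')|\le\theta s_h. \tag{7}$$

*The constants, and how large $n$ must be, depend only on $f$.*

*Proof.* We have $\sigma^2\le4/(\varepsilon^2h)$ and $\int_{|t|>\ell h}(\varphi^2+\psi^2)\le\theta/h$. Since $\omega(\ell h)\le\theta$,

$$\frac1n\sum_iE\varphi_i(x-X_i)^2=\int(\varphi^2+\psi^2)(t)f(x-t)\,dt=f(x)\sigma^2+O(\theta/h). \tag{8}$$

The same holds when φ and ψ are truncated to $[-\ell h,\ell h]$. Fix a quantity $\theta_0\ge1/\ell$ of type θ such that the error in both versions is at most $\theta_0/h$.

Apply Lemma 1 separately to the even and the odd observations. As $\|\varphi_i(\cdot+u)-\varphi_i\|_2^2\le C|u|/(\varepsilon h)^2$, we obtain (7) outside an event of probability $Cn^{-3}$. In the same way (8) gives

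$$|Z(x)|\le\theta s_h\quad\text{whenever }f(x)\le1/\ell. \tag{9}$$

By (8) and Bernstein's inequality, for each $x$ and $0<y\le3\ell$,

$$P\big(|Z(x)|>\sigma\sqrt{2f(x)y/n}+\theta s_h\big)\le2e^{-y}. \tag{10}$$

*Upper bound.* At points where $f\le1/\ell$ or $|b|\le\|b\|-Cs_h/\varepsilon$, (7) and (9) give $|b+Z|\le\|b\|+\theta s_h$. Divide the other points into at most $\ell^3$ nonempty sets $E$, on each of which $f$ varies by at most $1/\ell$ and $|b|$ by at most $s_h/\ell$.

Let $A_0$ be a maximal $h$-separated subset of $E$. Since $f\ge1/(2\ell)$ within distance $h$ of $E$, we have $|A_0|\le2\ell/h$. So $A_0$ contains some $A\in\mathscr A_h$ with $|A|\ge|A_0|/(2\ell)$, and $E$ contains an $(h/\ell)$-net of at most $6\ell^2|A|$ points. Apply (10) on this net with $y=\log|A|+\sqrt\ell$, and then use (7). Except with probability $12\ell^2e^{-\sqrt\ell}$,

$$\sup_E|b+Z|\le\frac1{|A|}\sum_{x\in A}\Big\{|b(x)|+\sigma\sqrt{2f(x)\log|A|/n}\Big\}+\theta s_h\le\Phi_h(b,\sigma)+\theta s_h .$$

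*Lower bound.* Write $\Phi=\Phi_h(b,\sigma)$. Choose $A\in\mathscr A_h$ for which the average in the definition is at least $\Phi-s_h/\ell$. Each term of this average is at most $\Phi+Cs_h/\varepsilon$. Hence a proportion at least $c\varepsilon/\ell$ of the terms are at least $\Phi-2s_h/\ell$. Among the corresponding points choose a set $A'$ with gaps greater than $2\ell h$ and $|A'|\ge|A|/\ell^3$. Let $\zeta_x=\pm1$ be the sign of $b(x)$. It suffices to find $x\in A'$ with

$$\zeta_xZ(x)\ge\sigma\sqrt{2f(x)\log|A|/n}-\theta s_h. \tag{11}$$

Suppose first that $\log|A|\le\sqrt\ell$, or that $f(x)\sigma^2\le2\theta_0/h$ for some $x\in A'$. Then the square-root term is at most $\theta s_h$ at a fixed point of $A'$, and (11) follows there from (10) with $y=\sqrt\ell$.

Otherwise let $Z^\circ$ be defined like $Z$ with the truncated functions. By Bernstein's inequality, $|Z-Z^\circ|\le\theta s_h$ on $A'$ except with probability $Cn^{-2}$. Replace the even and the odd observations by two independent Poisson processes of intensity $nf/2$, keeping the centring constants. The variables $Z^\circ(x)$, $x\in A'$, become independent and centred, with variances $v_x/n$, where $|v_x-f(x)\sigma^2|\le\theta_0/h$ and $v_x\ge1/(\ell h)$. Lemma 2 applies with $\beta=2s_h/\varepsilon$ and $y=\sqrt{2\log|A|}-\ell^{1/5}-6$. It gives

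$$P\big(\zeta_xZ^\circ(x)>y\sqrt{v_x/n}\big)\ge|A|^{-1}\exp(\ell^{2/5}/2).$$

The probability that none of these events occurs is at most $\exp\{-\ell^{-3}\exp(\ell^{2/5}/2)\}\le e^{-\ell^2}$. Conditioning each process to have $n/2$ points multiplies this bound by at most $Cn$. This proves (11). The exceptional probabilities add up to less than $\exp(-\ell^{1/3})$. ∎

To pass from a grid to all bandwidths, we need continuity of the bias relative to its own size.

**Lemma 5.** *For $h\ge1/n$ and $1\le a\le2$,*

$$\|b_{ah}-b_h\|\le C\ell(a-1)^{1/4}\|b_h\|+C/n .$$

*Proof.* From $|uS'(u)|\le CS(u)$ we get $|\xi\kappa'(\xi)|\le C(1-\kappa(\xi))$ for $\xi\ne0$. Bounded variation gives $|\kappa(\xi)|\le C/|\xi|$. Therefore $Q(\xi)=(1-\kappa(a\xi))/(1-\kappa(\xi))-1$ satisfies

$$|Q(\xi)|\le C\min(a-1,1/|\xi|),\qquad|Q'(\xi)|\le C/|\xi| .$$

The Fourier transform of $b_{ah}-b_h$ is $Q(h\xi)$ times that of $b_h$. By a smooth partition of unity, split $Q$ into a piece supported in $|\xi|\le2n^{-2}$, a piece supported in $|\xi|\ge1$, and $O(\ell)$ dyadic pieces.

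By Carlson's inequality, a piece $q$ with $q,q'\in L^2$ is the Fourier transform of a function of $L^1$ norm at most $C(\|q\|_2\|q'\|_2)^{1/2}$. This is at most $C(a-1)^{1/4}$ for every piece except the first. The first contributes at most $Cn^{-2}/h$ by Fourier inversion, because the transform of $b_{ah}-b_h$ is bounded by 2. ∎

We now prove Theorem 1. Let $m$ be the largest number of the form $2\lfloor e^{\sqrt j}\rfloor$, $j\in\mathbb N$, not exceeding $n$. Then $n-m\le Cn/\log n$. In the rest of this section and in section 3, the quantities $\ell,\varepsilon,s_h$ refer to $m$. Let

$$\mathscr H=\{\exp(-j\ell^{-8}):j\in\mathbb N\}\cap[m^{-1+\varepsilon},m^{-\varepsilon}],$$

with least element $h_-$ and greatest element $h_+$. The numbers $\ell^C\exp(-\ell^{1/3})$ are summable over the distinct values of $m$. By the Borel–Cantelli lemma we may therefore use Lemma 4 a.s., for all large $m$, in any $\ell^C$ prescribed instances. Lemma 1 can be used likewise for all large $n$. Put $Z_{n,h}=\hat f_{n,h}-k_h*f$.

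*Case 1: $h_-\le h\le h_+$.* Choose $g\in\mathscr H$ with $g\le h\le g\exp(\ell^{-8})$. By Lemmas 4 and 3(b),

$$|e_m(g)-r_m(g)|\le\theta s_g,\qquad r_m(g)\ge c\sqrt\varepsilon\,s_g .$$

Since $k_h\ge(g/h)k_g$, we have $\|k_h-k_g\|_1\le2\ell^{-8}$ and so $\|k_h-k_g\|_2^2\le C\ell^{-8}/g$. Apply Lemma 1 to the three terms of

$$Z_{n,h}-Z_{m,g}=(Z_{n,h}-Z_{n,g})+\Big(Z_{n,g}-\frac mnZ_{m,g}\Big)-\Big(1-\frac mn\Big)Z_{m,g}.$$

The middle term involves only $n-m$ observations. Uniformly in $h$ we get

$$\|Z_{n,h}-Z_{m,g}\|\le\theta s_g. \tag{12}$$

Lemma 5 gives $\|b_h-b_g\|\le\theta r_m(g)$. Together with Lemma 3(a),(c), these bounds show that, uniformly in $h$,

$$e_n(h)=(1+o(1))r_m(g),\qquad r_n(h)=(1+o(1))r_m(g). \tag{13}$$

*Case 2: $h>h_+$.* By (5), $\|b_h\|\ge cm^{-2\varepsilon}$. Let $F_n$ and $F$ be the empirical and the true distribution function. Integration by parts gives $\|Z_{n,h}\|\le Ch^{-1}\|F_n-F\|\le n^{-1/3}$ a.s. for large $n$. Also $0\le r_n(h)-\|b_h\|\le n^{-1/3}$. So $e_n(h)/r_n(h)\to1$ uniformly in this range too.

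We have now proved the first assertion for all $h\ge h_-$.

*Case 3: $h<h_-$.* Choose $g\in\mathscr H\cap[\ell^2h_-,2\ell^2h_-]$. Then

$$e_n(h)\ge\|k_g*(b_h+Z_{n,h})\|\ge\|k_h*Z_{n,g}\|-Ch^\lambda .$$

The mass of $k_h$ outside $[-g/\ell,g/\ell]$ is at most θ. So (7) and (12) give $\|k_h*Z_{n,g}-Z_{m,g}\|\le\theta s_g$. By (6) with $b=0$, $\|Z_{m,g}\|\ge cs_g$. Hence $e_n(h)\ge m^{-\varepsilon}$. Lemma 3(b) gives $r_n(h)\ge m^{-\varepsilon}$ as well.

By (2) and (5), $r_n^*=O(n^{-c})$. Thus the bandwidths in Cases 2 and 3 affect neither infimum, and (13) yields

$$e_n^*\sim r_n^*\sim\min_{g\in\mathscr H}r_m(g)\quad\text{a.s.} \tag{14}$$

Theorem 1 is proved. ∎

## §3. The Proof of Theorem 2

As in [2], we look for a function which is no farther from any candidate estimate than $f$ is. The new step is to split the observed distance between two candidates into two computable parts, each an asymptotic lower bound for the error of one candidate. It uses products of two smoothings, as in [9] and [8], and a symmetrized sample, as in [7].

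Rescaling a kernel does not change $e_n^*$, so we normalize all kernels by $K(0)=1$. Let $K_1,K_2,\dots$ be dense among the normalized 2-good kernels in the norm $\int(1+t^2)|\cdot|\,dt$. Consider the functions $h^{-1}K_j(\cdot/h)$ for which

$$h\in\mathscr H,\qquad0\le j\le\ell,\qquad\|K_j\|_2\ge\varepsilon^{1/4},\qquad\int_{|t|>\ell}K_j\le\varepsilon .$$

Each fixed $K_j$ is admitted for all large $m$. For the finitely many $n$ for which the construction is void, the estimates are arbitrary.

List these $O(\ell^{10})$ functions as $k^1,k^2,\dots$, in order of nonincreasing $L^2$ norm. For $k^a$ and the sample $X_1,\dots,X_m$, denote the bandwidth, the estimate, the bias, the centred part and the quantity (2) by $h_a,\hat f_a,b_a,Z_a,r_a$. Put $s_a=s_{h_a}$. By Lemma 3(b),

$$r_a\ge c\varepsilon^{3/4}s_a. \tag{15}$$

**Lemma 6.** *For $a<a'$, the function $T=k^a*k^{a'}-k^{a'}$ is $h_a$-regular, and $\|T\|_2\le\|k^a\|_2$.*

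*Proof.* Write $k=k^a$ and $k'=k^{a'}$. By Wintner's theorem, convolutions of symmetric unimodal densities are symmetric unimodal. Thus $w=k*k'*k'$ is largest at 0, and

$$\|k*k'\|_2^2=\int kw\le w(0)=\int k'\,(k*k') .$$

Expanding the square gives $\|T\|_2\le\|k'\|_2\le\|k\|_2$. Next, $\varepsilon^{1/2}/h_{a'}\le\|k'\|_2^2\le\|k\|_2^2\le1/h_a$. So $T$ is the difference of two symmetric unimodal densities bounded by $\varepsilon^{-1/2}/h_a$, and is therefore $h_a$-regular. ∎

For $a<a'$ put $\gamma=(1-\|T\|_2^2/\|k^a\|_2^2)^{1/2}$ and

$$W_{aa'}=\Big\|\frac1m\sum_{i=1}^m\big\{T(\cdot-X_i)+(-1)^i\gamma k^a(\cdot-X_i)\big\}\Big\|+\varepsilon s_a .$$

The function inside the norm has mean $k^{a'}*b_a$. The alternating term raises its noise level to that of $\hat f_a$. Define

$$\rho_a=\max\Big\{0,\ \max_{a'>a}W_{aa'},\ \max_{a'<a}\big(\|\hat f_a-\hat f_{a'}\|-W_{a'a}\big)\Big\},$$

$$\tilde f_n(x)=\max\Big\{\min_a\hat f_a(x),\ \max_a\big(\hat f_a(x)-\rho_a\big)\Big\}.$$

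The definition of $\rho_a$ gives the first of the following inequalities, and the first implies the second:

$$\|\hat f_a-\hat f_{a'}\|\le\rho_a+\rho_{a'},\qquad\|\tilde f_n-\hat f_a\|\le\rho_a\qquad\text{for all }a,a'. \tag{16}$$

**Lemma 7.** *With probability one, uniformly in $a$, we have $\rho_a\le(1+o(1))r_a$ and $\|\hat f_a-f\|=(1+o(1))r_a$.*

*Proof.* The second assertion follows from Lemma 4 and (15). For any $a\ne a'$ put $\Phi_{aa'}=\Phi_{h_a}(k^{a'}*b_a,\|k^a\|_2)$, with sample size $m$. Since

$$\int k^{a'}(t)\sqrt{\omega(|t|)}\,dt\le\sqrt{\omega(\ell m^{-\varepsilon})}+\varepsilon\sqrt M\le C\varepsilon,$$

Lemma 3(d) gives $\Phi_{aa'}\le r_a+C\varepsilon s_a$. By Lemma 4, a.s. for large $m$,

$$\|k^{a'}*b_a+Z_a\|\le\Phi_{aa'}+\theta s_a\qquad\text{for all }a\ne a'.$$

Now let $a<a'$. Lemma 4 with $\varphi=T$ and $\psi=\gamma k^a$ gives $|W_{aa'}-\varepsilon s_a-\Phi_{aa'}|\le\theta s_a$. As $\theta=o(\varepsilon)$, it follows that

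$$\|k^{a'}*b_a+Z_a\|\le W_{aa'}\le r_a+C\varepsilon s_a .$$

Convolution is commutative, so

$$\hat f_a-\hat f_{a'}=(k^{a'}*b_a+Z_a)-(k^a*b_{a'}+Z_{a'}).$$

Therefore $\|\hat f_a-\hat f_{a'}\|-W_{aa'}\le r_{a'}+C\varepsilon s_{a'}$. Thus $\rho_a\le r_a+C\varepsilon s_a$ for every $a$, and (15) finishes the proof. ∎

By (16) and Lemma 7,

$$\|\tilde f_n-f\|\le(2+o(1))\min_ar_a\quad\text{a.s.}$$

Theorem 1 applies to each pair $(K_j,f)$, with the smaller of their two exponents. So (14) gives (3) for every $K_j$, including $K_0$.

Let $K$ be any normalized 2-good kernel, and let $\delta_0$ be the unit mass at 0. Put

$$G(x)=\int_{|x|}^\infty(t-|x|)K(t)\,dt,\qquad\nu=\delta_0-K+G .$$

Then $G\in L^1$, and the Fourier transform of ν is $(1-\kappa(\xi))(1+\xi^{-2})$, extended continuously to 0. It is everywhere positive and tends to 1 at infinity. By Wiener's lemma, ν has a convolution inverse of finite total variation.

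Let $K_j\to K$ along a sequence of indices. The corresponding measures $\nu_j$ tend to ν in total variation, and

$$K_j-\delta_0=(\nu_j*\nu^{-1})*(K-\delta_0).$$

Given $\delta>0$, we can therefore fix $j$ so that $\|K_j\|_2\le(1+\delta)\|K\|_2$ and so that, for every $h$, the biases of $K_j$ and $K$ differ in norm by at most $\delta\|b_h\|$. Then (2) gives $r_n^*(K_j)\le(1+2\delta)r_n^*(K)$. Theorem 1 now proves (3) for $K$.

For (ii), carry out the construction with $K_0$ alone. Let $\hat a$ minimize $\rho_a$, and put $H_n=h_{\hat a}$. For every $a$,

$$\|\hat f_{\hat a}-f\|\le\rho_{\hat a}+\rho_a+\|\hat f_a-f\|\le(3+o(1))r_a .$$

Now (4) follows from Lemma 7, (13) and (14). ∎

**Remark.** The value $\tilde f_n(x)$ lies between $\min_a\hat f_a(x)$ and $\max_a\hat f_a(x)$. If $K_0$ is continuous and is the only kernel used, then $\tilde f_n(x)=\hat f_{m,H(x)}(x)$ for some $H(x)$. So for a continuous kernel the factor 2 is attained by letting the bandwidth depend on $x$.

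## §4. The Proof of Theorem 3

Here $\ell=\log n$ again, and $r_n(h;p)$ denotes (2) for the density $p$. Write $B_hV=k_h*V-V$ and

$$[V]_\mu=\sup_{x,\,a>0}a^{-\mu}|U_a*V(x)-V(x)| .$$

This seminorm is finite for $V\in C_c^\infty$ and $\mu\le2$, and $[V(\cdot/w)]_\mu=w^{-\mu}[V]_\mu$. As in (5), $\|B_hV\|=O(h^\lambda)$ for such $V$. Fix $g\in C_c^\infty$, supported in $[-1,1]$, with $0\le g\le1=g(0)$.

We first make one small perturbation of a smooth density, and iterate at the end. Fix $0<\mu<\lambda$, $0<\delta<1$, an integer $J\ge2/\delta$, and a density $p\in C_c^\infty$ with $p(0)>0$. In each part we construct densities $p_0,\dots,p_J\in C_c^\infty$, depending on $n$ and equal to $p$ outside an interval shrinking to 0, such that

$$\|p_j-p\|+[p_j-p]_\mu\to0,\qquad n\|p_j-p_0\|_2^2\to0. \tag{17}$$

The $\chi^2$ divergence of $p_j$ from $p_0$ is then $o(1/n)$, so the laws of the samples differ by $o(1)$ in total variation. Consequently, for large $n$,

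$$\text{if }E_1,\dots,E_J\text{ are disjoint events, then }P_{p_j}(E_j)\le\delta\text{ for some }j\ge1. \tag{18}$$

**The perturbation for (i).** Take a nonzero $V\in C_c^\infty$ with $\int V=0$. The function $B_1V$ is continuous, vanishes at infinity and is not identically zero. After translating $V$ and multiplying it by a constant, we have $B_1V(0)=\|B_1V\|=1$. Choose γ with $\mu/(1+2\mu)<\gamma<\lambda/(1+2\lambda)$, and put

$$w=n^{-1/(1+2\mu)},\qquad h_j=n^{-1/(1+2\lambda)}\ell^{2j/\lambda},\qquad\tau_j=n^{-\gamma}\ell^j,$$

$$p_0(x)=p(x)+\sum_{i=1}^J\tau_iV(x/h_i),\qquad p_j(x)=p_0(x)+2\tau_j\Big\{g(x/w)-\frac w{h_j}g(x/h_j)\Big\}.$$

Since $\tau_Jw^{-\mu}\to0$, $n\tau_J^2w\to0$ and $w/h_1\to0$, (17) holds.

Consider the bias of $p_j$ at the bandwidth $h_j$. The function $p$ contributes $O(h_j^\lambda)$. A term of the sum with $i<j$ contributes $O(\tau_i)$, and one with $i>j$ contributes $O(\tau_i(h_j/h_i)^\lambda)$. The smoothed spike and its mass correction contribute $O(\tau_jw/h_j)$. All these are $o(\tau_j)$, so uniformly in $x$

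$$B_{h_j}p_j(x)=\tau_j\{B_1V(x/h_j)-2g(x/w)+o(1)\}.$$

On the support of the spike, $B_1V(x/h_j)\to1$. Hence the bias has norm at most $(1+o(1))\tau_j$. As $s_{h_j}=o(\tau_j)$, the same bound holds for $r_n(h_j;p_j)$.

For $1\le i<j$ we have $\|p_j-p_i\|\ge(2-o(1))\tau_j$ and $\tau_i=o(\tau_j)$. So the events $\{\|T_n-p_j\|\le(2-\delta)\tau_j\}$ are disjoint. By (18), some choice $q=p_j$, $\tau=\tau_j$, $h'=h_j$ satisfies

$$r_n(h';q)\le(1+\delta)\tau,\qquad P_q\big(\|T_n-q\|>(2-\delta)\tau\big)\ge1-\delta. \tag{19}$$

**The perturbation for (ii).** Fix $\lambda<\alpha<2$, and let

$$K=c_\alpha\sum_{l\ge1}(l!)^{-\alpha}U_{l!},$$

where $c_\alpha$ makes the integral one. This kernel is λ-good. For each $u$,

$$c_\alpha^{-1}(l!)^\alpha\{1-\kappa(u/l!)\}\to S(u)\quad(l\to\infty). \tag{20}$$

Indeed, the term with index $l$ equals $S(u)$. The earlier terms add up to $O(\sum_{i<l}(i!/l!)^{2-\alpha})$ and the later ones to $O(\sum_{i>l}(l!/i!)^\alpha)$.

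The next lemma is proved by the duality method of de Leeuw and Mirkil [3].

**Lemma 8.** *For this kernel, let $h>0$ and $i\in\{1,\dots,J\}$, $i\ne h$. There is $V\in C_c^\infty$ with $\max_{1\le j\le J}\|B_jV\|<1$ and $(k_h-k_i)*V(0)>2-\delta$.*

*Proof.* Otherwise $|(k_h-k_i)*V(0)|\le(2-\delta)\max_j\|B_jV\|$ for all $V\in C_c^\infty$. Each $B_jV$ is continuous and vanishes at infinity. By the Hahn–Banach and Riesz theorems there are measures $\nu_j$, whose total variations add up to at most $2-\delta$, such that

$$k_h-k_i=\sum_j\nu_j*(k_j-\delta_0).$$

Take Fourier transforms at $u/l!$ and use (20). This gives

$$S(hu)-S(iu)=\sum_j\nu_j(\mathbb R)S(ju)\quad\text{for all }u .$$

The functions $S(t\,\cdot)$, $t>0$, are linearly independent, being the transforms of $\delta_0-U_t$. So $h\in\{1,\dots,J\}$, $\nu_h(\mathbb R)=1$ and $\nu_i(\mathbb R)=-1$. This contradicts the bound $2-\delta$. ∎

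To deal with large bandwidths, let $V^\circ=7g(\cdot/L)$, with $L>1$ so large that $\max_{j\le J}\|B_jV^\circ\|<1$. Put $\Lambda v=v(-L)-2v(0)+v(L)$. As $h\to\infty$ we have $\Lambda B_hV^\circ\to14$. Choose $D\ge J$ such that $\Lambda B_hV^\circ>13$ for $h\ge D$.

The inequality of Lemma 8 persists in a neighbourhood of $h$. Cover $[1/9,D]$ by finitely many neighbourhoods, each serving all indices $i$ but at most one. Add to $V^\circ$ widely separated translates of the finitely many functions involved. Their interactions are as small as we wish, uniformly in $h$, because $k_h(t)\le1/(2|t|)$. Finally, make the integral zero by adding a wide bump of arbitrarily small height. We obtain $V\in C_c^\infty$ with $\int V=0$, and finitely many distinct points $x_l\notin[-2L,2L]$, such that:

1) $\|B_jV\|<1$ for $1\le j\le J$;

2) $\Lambda B_uV>12$ for $u\ge D$;

3) for each $u\in[1/9,D]$, every $i\le J$ with at most one exception satisfies $\max_l(k_u-k_i)*V(x_l)>2-2\delta$.

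Put $V_0=V$ and, for $1\le i\le J$,

$$V_i(t)=V(t)+\sum_l(B_iV(x_l)-1)\{g(\ell^2(t-x_l))-\ell^{-2}g(t-x_l)\}.$$

Then $V_i(x_l)=k_i*V(x_l)-1+o(1)$ and, by 1), $\|k_i*V-V_i\|\le1+o(1)$. Choose β with $1/(1+2\lambda)<\beta<1/(1+2\mu)$, and set

$$\eta=n^{-\beta},\qquad\tau=\|K\|_2\sqrt{\frac{2\|p\|\log(1/\eta)}{n\eta}},\qquad p_i=p+\tau V_i(\cdot/\eta).$$

Since $\tau(\ell^2/\eta)^\mu\to0$ and $n\tau^2\eta\ell^{-2}\to0$, (17) holds. Also $\eta^\lambda=o(\tau)$. Uniformly in $u\ge1/9$ and $t$,

$$B_{u\eta}p_i(\eta t)=B_{u\eta}p(\eta t)+\tau(k_u*V-V_i)(t)+o(\tau). \tag{21}$$

The first term on the right is $o(\tau)$ when $u\le D$.

For $u=i$, the bias is at most $(1+o(1))\tau$ in absolute value, and is $o(\tau)$ outside $[-\ell\eta,\ell\eta]$. In (2), a set with $|A|\le\ell^2$ has square-root terms $o(\tau)$. A set with $|A|>\ell^2$ has average absolute bias $o(\tau)$, and square-root terms at most $(1+o(1))\tau$. Thus $r_n(i\eta;p_i)\le(1+o(1))\tau$.

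We next bound $r_n(u\eta;p_i)$ from below in three ranges.

- If $u<1/9$, it is at least $(3-o(1))\tau$. This follows from the proof of Lemma 3(b), since $p_i\to p$ uniformly.
- If $u>D$, apply Λ to (21) as a function of $t$. The first term gives $O(\eta^2)=o(\tau)$, because $\|(B_hp)''\|\le2\|p''\|$. So by 2) the bias has norm at least $(3-o(1))\tau$.
- If $1/9\le u\le D$, then by 3) the bias at some $\eta x_l$ is at least $(3-2\delta-o(1))\tau$, for all $i$ but at most one.

Hence the sets $\{h:r_n(h;p_i)\le(3-3\delta)\tau\}$, $1\le i\le J$, are disjoint. By (18), some choice $q=p_i$, $h'=i\eta$ satisfies

$$r_n(h';q)\le(1+\delta)\tau,\qquad P_q\big(r_n(H_n;q)>(3-3\delta)\tau\big)\ge1-\delta. \tag{22}$$

**The iteration.** Let $\mu_s\uparrow\lambda$, and start from a density $f_0\in C_c^\infty$ with $f_0(0)>0$. At stage $s\ge1$ apply (19), respectively (22), with $p=f_{s-1}$, $\mu=\mu_s$, $\delta=2^{-s}$ and a large sample size $N_s>N_{s-1}$. Put $f_s=q$, and call the corresponding amplitude $\tau^{(s)}$.

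Choose $0<d_s\le1$ so small that the following holds. If $f_s$ is replaced by a density which agrees with it outside $[-1,1]$ and is within $d_s$ of it in norm, then:

- the law of the first $N_s$ observations changes by at most $2^{-s}$ in total variation;
- $\|T_{N_s}-f_s\|$ and all $r_{N_s}(h;f_s)$ with $h\ge1/N_s$ change by at most $2^{-s}\tau^{(s)}$.

Such a choice is possible by (2). Put $d_0=1$. By (17), we can take each $N_s$ so large that $f_s(0)>0$, that $f_s-f_{s-1}$ is supported in $[-1,1]$, and that

$$\|f_s-f_{s-1}\|+[f_s-f_{s-1}]_{\mu_s}\le2^{-s}\min_{i<s}d_i .$$

Then $f_s$ converges uniformly to a density $f$ with $\|f-f_s\|\le d_s$. Since $[v]_\mu\le\max([v]_{\mu_s},2\|v\|)$ for $\mu\le\mu_s$, this density satisfies the μ-condition for every $\mu<\lambda$. Theorem 1 applies to it, and gives

$$e^*_{N_s}\le(1+o(1))\tau^{(s)}\quad\text{a.s.}$$

In part (i), the Borel–Cantelli lemma gives $\|T_{N_s}-f\|\ge(2-o(1))\tau^{(s)}$ a.s., which is the assertion.

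In part (ii), it shows that a.s., for all large $s$, either $H_{N_s}<1/N_s$ or $r_{N_s}(H_{N_s};f)\ge(3-o(1))\tau^{(s)}$. Along the indices with $H_{N_s}\ge h_-$, Cases 1 and 2 of section 2 allow us to replace $r_{N_s}$ by $e_{N_s}$. Along the other indices, Case 3 shows that $e_{N_s}(H_{N_s})/e^*_{N_s}\to\infty$. Theorem 3 is proved. ∎
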